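\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand\M{\mathcal{M}}
\newcommand\Oset{\mathcal{O}}
\newcommand\barF{\overline{F}}
\newcommand\Cset{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title{The class $\M$ and the singularity of the moment function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a positive random variable whose moments $E[X^s]$ cease to exist at an exponent $0<\kappa<\infty$. We ask when the behavior of the moment function near $\kappa$ forces $P(X>x)=x^{-\kappa+o(1)}$, that is, places the tail in the class $\M$ of Cadena and Kratz. When the moment function continues analytically to a disc centered at $\kappa$ and slit along $[\kappa,\infty)$, finite angular limits at a sequence of points of the slit decreasing to $\kappa$ are enough, with no growth condition. Among monotone bounds in terms of $|\im s|$ on the slit disc, Levinson's $\log\log$ condition is the exact threshold. When the moment function continues with polynomial growth to a sector of opening $\Theta\in(\pi,2\pi]$, and has lower and upper orders $a$ and $b$ at $\kappa$, the tail is in $\M$ if $\Theta(a+b)>2\pi b$. This inequality is sharp.

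\vspace{2ex}
{\it Keywords: moment index; lower and upper orders; Tauberian theorem; analytic continuation; overconvergence; Levinson's condition}

\vspace{2ex}
{\it AMS classification}: 40E05; 26A12; 30B40; 60E10
\end{abstract}

\section*{Introduction}

Since the work of Karamata and Ikehara in the 1930s, Tauberian theorems have been used to recover the size of a tail from a transform of the distribution. Their usual conclusion is a form of regular variation. Cadena and Kratz \cite{CK} studied a larger class, in which only the exponent is retained.

\smallskip\noindent
{\it Definition.} A positive, measurable, locally bounded function $U$ belongs to $\M$, with $\M$-index $\kappa\in\mathbb{R}$, if $\log U(x)/\log x\to-\kappa$ as $x\to\infty$.
\smallskip

They showed that the $\M$-index of a tail $\barF(x)=P(X>x)$ in $\M$ is the moment index $\sup\{s\ge0:E[X^s]<\infty\}$. They also exhibited tails in the class $\Oset$, where $\log\barF(x)/\log x$ has no limit, and these have a moment index too. So the moment index identifies the exponent of a tail already known to be in $\M$, but it does not decide membership. We are led to look at the function $\varphi(s)=E[X^s]$ itself: \emph{which singularities of $\varphi$ at the moment index $\kappa\in(0,\infty)$ are compatible with a tail outside $\M$?}

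Some singularities are known to be excluded. Nakagawa \cite{Na} proved, in the language of Laplace transforms, that $\barF\in\M$ when $\kappa$ is a pole. In his example of a tail outside $\M$ the whole line $\re s=\kappa$ is singular, and he suggested that a weak condition should suffice. Benaim and Friz \cite{BF} obtained $\barF\in\M$ when $\varphi$, one of its derivatives, or $\log\varphi$ blows up in a regularly varying way with nonzero index; see also Mimica \cite{Mi} and Example~\ref{ex:lac} below. These criteria prescribe the asymptotic form of the singularity. So do the transfer theorems of Flajolet and Odlyzko \cite{FO}, when used for lower bounds.

We give two sharp answers that require no asymptotic form. Suppose first that $\varphi$ continues to a slit disc around $\kappa$. Then either $\barF\in\M$, or there is a whole segment $(\kappa,\kappa+\varepsilon)$ at no point of which $\varphi$ has a finite angular limit or satisfies Levinson's $\log\log$ condition (Theorem~\ref{th:slit}). The second alternative occurs under every monotone majorant that violates Levinson's condition (Theorem~\ref{th:lev}). Suppose next that $\varphi$ continues to a sector, with polynomial growth. Then we find the critical opening in terms of the lower and upper orders of the blow-up of $\varphi$ (Theorem~\ref{th:sector}).

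The starting point is that a tail in $\Oset$ has gaps of the kind that appear in Ostrowski's overconvergence theorem \cite{Os}. The use of harmonic majorants for such gaps is classical (see Bourion \cite{Bo}), and P\'olya \cite{Po} studied the restrictions that an isolated or almost isolated singular point puts on the gaps of a power series. Single-valued isolated singularities are within reach of those arguments, and we claim no novelty for that case. The $\log\log$ condition comes from Levinson's normality theorem \cite{Le}; see \cite{Be} and \cite[Ch.~VII]{Ko} for its role in continuation and gap problems. Our Lemma~\ref{lem:half} adapts the dyadic iteration by which Domar \cite{Do} proved that theorem. The difference is that the functions to be bounded here, the partial Laplace integrals, are not assumed to have a common majorant.

Section 1 treats the slit disc. Section 2 treats sectors and gives two applications. All the theorems are proved in the appendices.

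\section{Moment functions on a slit disc}

Throughout, $X$ is a positive random variable (rv) with tail $\barF$ and moment index $\kappa\in(0,\infty)$. Its moment function $\varphi(s)=E[X^s]$ is holomorphic for $0<\re s<\kappa$. As in \cite{CK}, the lower and upper orders of a positive function $U$ are
\[
\mu(U)=\liminf_{x\to\infty}\frac{\log U(x)}{\log x},\qquad
\nu(U)=\limsup_{x\to\infty}\frac{\log U(x)}{\log x},
\]
and $U\in\Oset$ means $\mu(U)<\nu(U)$. Markov's inequality and the identity $E[X^s]=s\int_0^\infty x^{s-1}\barF(x)dx$ give $\nu(\barF)=-\kappa$. Hence either $\barF\in\M$ with $\M$-index $\kappa$, or $\barF\in\Oset$.

For $\pi<\Theta\le2\pi$, let
\[
\Sigma(\Theta,r)=\{z:\ 0<|z|<r,\ |\arg z|<\Theta/2\}.
\]
We call $\varphi$ \emph{$\Theta$-continuable} if $z\mapsto\varphi(\kappa-z)$ extends holomorphically to $\Sigma(\Theta,r)$ for some $r\in(0,\kappa)$. For $\Theta=2\pi$, this says that $\varphi$ extends to the disc $|s-\kappa|<r$ with the slit $[\kappa,\kappa+r)$ removed.

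\subsection{A Tauberian theorem for $\M$}

We begin with an example showing that the order of magnitude of $\varphi$ on the real axis is not enough, even when it is that of a simple pole.

\begin{exm}\label{ex:lac}
Let $P(\log X=2^n)=c\,2^ne^{-\kappa2^n}$ for $n\ge0$. As $z\downarrow0$, the function $\varphi(\kappa-z)=c\sum_n2^ne^{-z2^n}$ stays between two positive multiples of $1/z$. But $\barF(e^{2^n})=\exp\{-(2\kappa+o(1))2^n\}$, so $\barF\in\Oset$.

Here $\varphi(\kappa-2z)/\varphi(\kappa-z)\to1/2$. Thus the scaling criterion stated as Theorem~1.2 in the arXiv version of \cite{Mi}, whose proof takes the existence of the limit for granted, does not imply $\barF\in\M$.
\end{exm}

On a slit disc, very little information is needed, and none of it concerns the point $\kappa$ itself.

\begin{defi}
Let $\varphi$ be $2\pi$-continuable. A point $s_0\in(\kappa,\kappa+r)$ is \emph{tame} if at least one of the following conditions holds.
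\begin{itemize}
\item[(T1)] For some $\theta\in(\pi/2,\pi)$ and $d>0$, $\varphi$ is bounded on the angle
\[
\{s_0+\rho e^{i\vartheta}:\ 0<\rho\le d,\ |\vartheta-\pi/2|\le\theta/2\}.
\]
\item[(T2)] There are $\ell>0$ and a non-increasing $M:(0,\ell]\to[e,\infty)$ with $\int_0^\ell\log\log M(y)\,dy<\infty$, such that
\[
|\varphi(x+iy)|\le M(y)\qquad\text{for }|x-s_0|\le\ell,\ 0<y\le\ell .
\]
\end{itemize}
\end{defi}

In particular, a point where $\varphi$ has a finite angular limit is tame.

\begin{teo}\label{th:slit}\textbf{Tauberian theorem on a slit disc}\\
Assume that $\varphi$ is $2\pi$-continuable and that there are tame points arbitrarily close to $\kappa$. Then $\barF\in\M$ with $\M$-index $\kappa$.
\end{teo}

No uniformity is required from one tame point to another. Equivalently, if $\varphi$ is $2\pi$-continuable and $\barF\in\Oset$, then some segment $(\kappa,\kappa+\varepsilon)$ contains no tame point. That segment is then a natural boundary.

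\begin{cor}\label{cor:iso}
We have $\barF\in\M$ in each of the following cases.
\begin{itemize}
\item[(i)] $\varphi$ continues analytically along every path in a punctured disc centered at $\kappa$.
\item[(ii)] $\varphi$ is $2\pi$-continuable and is a quotient of two bounded holomorphic functions on the upper half of the disc.
\end{itemize}
\end{cor}

Indeed, in case (i) the monodromy theorem gives the continuation to the slit disc, and this continuation extends from above across each point of the open slit. In case (ii), Fatou's theorem and the Riesz uniqueness theorem give finite angular limits almost everywhere on the slit.\hfill$\Box$

\smallskip
Case (i) covers essential singularities and branch points of any order, whatever their growth. It applies, for instance, whenever $\varphi$ satisfies a monic linear differential equation with coefficients holomorphic in a punctured disc around $\kappa$.

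\begin{exm}
Theorem~\ref{th:slit} does not require any blow-up. Let $\log X$ have a density proportional to $e^{-\kappa t-\sqrt t}$ on $(0,\infty)$. Every derivative of $\varphi$ stays bounded as $s\uparrow\kappa$, so the criteria of \cite{Na,BF} do not apply. Rotating the ray of integration shows that $\varphi$ is bounded on $\Cset\setminus[\kappa,\infty)$, so every point of the open slit is tame.
\end{exm}

\subsection{The exact growth condition}

Continuation to a slit disc, or even to the slit plane, does not by itself imply $\barF\in\M$. The next result determines how much growth can be allowed.

\begin{teo}\label{th:lev}\textbf{Characterization of the admissible majorants}\\
Fix $\kappa\in(0,\infty)$ and a non-increasing function $M:(0,1]\to[e,\infty)$. The following are equivalent.
\begin{itemize}
\item[(i)] $\barF\in\M$ for every positive rv with moment index $\kappa$ whose moment function is $2\pi$-continuable and satisfies $|\varphi(s)|\le M(|\im s|)$ at all non-real $s$ near $\kappa$.
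\item[(ii)] $\displaystyle\int_0^1\log\log M(y)\,dy<\infty$.
\end{itemize}
If (ii) fails, there is a rv with $\nu(\barF)=-\kappa$ and $\mu(\barF)=-\infty$ whose moment function extends to $\Cset\setminus[\kappa,\infty)$ and satisfies $|\varphi(s)|\le M(|\im s|)$ whenever $0<|\im s|\le1$.
\end{teo}

For example, for $\alpha>0$, the bound $|\varphi(s)|\le\exp\exp(|\im s|^{-\alpha})$ on a slit disc forces $\barF\in\M$ if and only if $\alpha<1$.

\section{Extension to sectors and applications}

\subsection{The critical opening}

When $\Theta<2\pi$, the slit is out of reach. The loss can be compensated by information on the real axis, expressed through the orders $\mu$ and $\nu$.

We call $\varphi$ \emph{moderately $\Theta$-continuable} if it is $\Theta$-continuable and, for each $\Theta'<\Theta$, there is $N$ such that $\varphi(\kappa-z)=O(|z|^{-N})$ as $z\to0$ with $|\arg z|\le\Theta'/2$. For integers $j\ge0$, set
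\[
\Phi_j(x)=E\big[X^{\kappa-1/x}\,|\log X|^j\big],\qquad x\ge2/\kappa .
\]
Thus $\Phi_0(x)=\varphi(\kappa-1/x)$. If $\varphi$ is moderately $\Theta$-continuable, then $0\le\mu(\Phi_j)\le\nu(\Phi_j)<\infty$, by Cauchy's estimates.

\begin{teo}\label{th:sector}\textbf{Tauberian theorem on a sector}
\begin{itemize}
\item[(i)] Let $\varphi$ be moderately $\Theta$-continuable, with $\pi<\Theta\le2\pi$. Suppose that, for some $j\ge0$, the orders $a=\mu(\Phi_j)$ and $b=\nu(\Phi_j)$ satisfy
\[
\Theta\,(a+b)>2\pi b .
\]
Then $\barF\in\M$ with $\M$-index $\kappa$.
\item[(ii)] For all $\kappa\in(0,\infty)$ and $0\le a<b<\infty$, there is a rv with moment index $\kappa$ such that $\mu(\Phi_0)=a$, $\nu(\Phi_0)=b$, $\varphi$ is moderately $\Theta$-continuable with $\Theta=2\pi b/(a+b)$, and $\barF\in\Oset$.
\end{itemize}
\end{teo}

For instance, if the blow-up oscillates between that of a simple pole and that of a double pole, the critical opening is $4\pi/3$. When $a=b>0$ the condition reduces to $\Theta>\pi$, and $\M$ appears in both the hypothesis and the conclusion.

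\begin{cor}\label{cor:MM}
If $\varphi$ is moderately $\Theta$-continuable for some $\Theta>\pi$, then, for every $j\ge0$,
\[
\Phi_j\in\M\text{ with nonzero $\M$-index}\quad\Longrightarrow\quad\barF\in\M\text{ with $\M$-index }\kappa .
\]
\end{cor}

This is the first criterion of \cite{BF} with regular variation replaced by $\M$. Example~\ref{ex:lac} shows that the replacement is not possible if the continuation hypothesis is dropped.

\subsection{Minima and implied volatility}

Assume that $X$ satisfies the hypotheses of Theorem~\ref{th:slit} or of Theorem~\ref{th:sector}, (i). Two known consequences of $\barF\in\M$ can then be read from the moment function.

\begin{rmq}
For every non-negative rv $Y$ independent of $X$, the moment index of $\min(X,Y)$ is the sum of those of $X$ and $Y$. This is the property studied by Daley and Goldie \cite{DG}, whose link with $\M$ was noted in \cite{CK}.
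\end{rmq}

\begin{rmq}
Suppose also that $X$ is a normalized asset price, with $E[X]=1$ and $p=\kappa-1>0$. Let $V(k)$ be its Black--Scholes implied volatility at log-strike $k$ and unit maturity. By \cite[Theorem 9]{BF}, the relation $-\log\barF(e^k)\sim\kappa k$ implies
\[
\lim_{k\to\infty}V(k)^2/k=2-4\big(\sqrt{p^2+p}-p\big).
\]
So the upper limit in Lee's moment formula \cite{Lee} is a limit for such $X$.
\end{rmq}

\section{Conclusion}

For $0<\kappa<\infty$, membership of a tail in $\M$ can be deduced from analytic continuation of the moment function and rough bounds on it. On a slit disc, the threshold for monotone majorants is Levinson's integral. On a sector with polynomial growth and $b>0$, it is the opening $2\pi b/(a+b)$.

These conditions are sharp as guarantees, but an individual tail in $\M$ need not satisfy them. If $P(\log X=n^2)=ce^{-\kappa n^2}$ for $n\ge1$, then $\barF\in\M$, while $\varphi$ is a theta series with natural boundary $\re s=\kappa$. We have not determined whether the bound $\theta>\pi/2$ in (T1) can be lowered.

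\appendix

\section{Proofs for Section 1}

The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line. We use the maximum principle for subharmonic functions bounded above, in which finitely many boundary points may be ignored, and the two-constants theorem (see \cite{Ra}).

\subsection{Partial integrals of a tail in $\Oset$}\label{app:prelim}

Let $\Lambda(dt)=e^{\kappa t}P(\log X\in dt)$ on $[0,\infty)$, and
\[
f(z)=\int_{[0,\infty)}e^{-zt}\Lambda(dt)=\varphi(\kappa-z)-E[X^{\kappa-z};X<1].
\]
The integral converges for $\re z>0$ and diverges for real $z<0$. The last term is holomorphic and bounded by $1$ for $\re z<\kappa$. So our hypotheses on $\varphi$ pass to $f$, which we assume continued to $\Sigma=\Sigma(\Theta,r)$. Since $f(\bar z)=\overline{f(z)}$, conditions in the upper and lower half-planes are equivalent.

Suppose that $\barF\in\Oset$. There are $\eta>0$ and $t_k\uparrow\infty$ with $\barF(e^{t_k})\le e^{-(\kappa+\eta)t_k}$. With $\delta=\eta/(1+\kappa)$, this gives
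\begin{equation}\label{gap}
\Lambda\big((t_k,(1+\delta)t_k]\big)\le e^{\kappa(1+\delta)t_k}\barF(e^{t_k})\le e^{-\delta t_k}.
\end{equation}
Define
\[
S_k(z)=\int_{[0,t_k]}e^{-zt}\Lambda(dt),\qquad R_k=f-S_k,\qquad h_k(z)=e^{t_kz}R_k(z).
\]
The function $S_k$ is entire, is non-increasing on the real axis, and satisfies $|S_k(z)|\le S_k(\re z)$. Moreover,
\begin{align}
&S_k(x)\to\infty\quad\text{as }k\to\infty &&(x<0),\label{div}\\
&S_k(-\rho)\le e^{(\rho+u)t_k}f(u)&&(\rho\ge0,\ u>0),\label{triv}\\
&|h_k(z)|\le e^{ut_k}\big(f(u)+|f(z)|\big)&&(z\in\Sigma,\ u>0).\label{hk}
\end{align}
To check \eqref{hk}, put $x=\re z$. If $x\ge u$, then $|h_k(z)|\le\int_{t>t_k}e^{-u(t-t_k)}\Lambda(dt)$. If $x\le u$, bound $e^{t_kz}f$ and $e^{t_kz}S_k$ separately, using $e^{x(t_k-t)}\le e^{u(t_k-t)}$ for $t\le t_k$.

For $t>(1+\delta)t_k$ we have $t-t_k\ge\delta t_k/2+\delta t/(2+2\delta)$. Hence \eqref{gap} yields
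\begin{equation}\label{right}
|h_k(z)|\le e^{-\delta t_k}+e^{-\delta xt_k/2}f\Big(\frac{\delta x}{2+2\delta}\Big)\qquad(x=\re z>0).
\end{equation}

Call $\limsup_k t_k^{-1}\log\sup_K|g_k|$ the \emph{rate} of a sequence $(g_k)$ on a compact set $K$. The two-constants theorem gives the following principle, which underlies Ostrowski's theorem.
\begin{itemize}
\item[(P)] Let $(g_k)$ be holomorphic in a domain, with rate $\le0$ on every compact subset. If its rate is negative on some closed disc, then it is negative on every compact subset.
\end{itemize}
From \eqref{hk}, \eqref{right} and (P) we obtain:
\begin{equation}\label{hsmall}
(h_k)\text{ has negative rate on every compact subset of }\Sigma .
\end{equation}

\subsection{Proof of the theorem on a slit disc}

The following lemma will be used twice.

\begin{lem}\label{lem:half}
Let $S$ be the Laplace transform of a finite positive measure with compact support in $[0,\infty)$. Let $f$ be holomorphic in a neighborhood of
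\[
Q=\{x+iy:\ |x-x_0|\le\ell,\ 0<y\le\ell\},
\]
with $|f-S|\le e^{-\tau}$ on the upper side of $Q$. Put
\[
Y(L)=\sup\{\im z:\ z\in Q,\ |f(z)|>e^L\}\qquad(\sup\emptyset=0).
\]
Suppose that the integers $2\le m<n$ satisfy
\[
S(x_0-\ell)\le\exp(2^n),\qquad 2^n\le10^{-5}\tau,\qquad\sum_{j=m-1}^{n-2}Y(2^j)\le\frac{\ell}{48}.
\]
Then $S(x_0-\ell/2)\le\exp(2^m)$.
\end{lem}

\begin{proof}
For $L\in\{2^{m+1},\dots,2^n\}$, set
\[
y_L=Y(L/4),\qquad w_L=\ell\sqrt{L/\tau},\qquad d_L=8(y_L+w_L).
\]
Then $\sum_Ld_L\le\ell/6+28\,\ell\sqrt{2^n/\tau}<\ell/3$. Since $S$ is non-increasing on the real axis, it is enough to prove that
\begin{equation}\label{halve}
x\in[x_0-\ell,x_0]\ \text{ and }\ S(x)\le e^L\quad\Longrightarrow\quad S(x+d_L)\le e^{L/2},
\end{equation}
and to apply this successively for $L=2^n,\dots,2^{m+1}$, starting from $x=x_0-\ell$.

Fix such $x$ and $L$, and write $d=d_L$. In the rectangle $x<\re z<x+\ell$, $y_L<\im z<\ell$, we have $|f-S|\le e^{L/4}+e^L\le e^{2L}$. The harmonic function
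\[
H(z)=\sin\Big(\frac{\pi(\re z-x)}{\ell}\Big)\,\frac{\sinh\big(\pi(\im z-y_L)/\ell\big)}{\sinh\pi}
\]
is at most $1$ on the upper side and vanishes on the other three. Therefore $\log|f-S|\le2L-\tau H$ in the rectangle.

Consider the segment $|\re z-x-d|\le d/2$, $\im z=d/8=y_L+w_L$. As $3d/2\le\ell/2$ and $\pi/\sinh\pi>1/4$, we have there
\[
H\ge\frac d\ell\cdot\frac{w_L}{4\ell}\ge\frac{2w_L^2}{\ell^2}=\frac{2L}{\tau}.
\]
So $|f-S|\le1$ on the segment, and $|S|\le1+e^{L/4}\le e^{3L/8}$ there because $L\ge8$. The same bound for $|S|$ holds on the conjugate segment.

These two segments are the horizontal sides of a rectangle centered at $x+d$, on which $|S|\le e^L$. The harmonic function
\[
H_1(z)=\frac4{d^2}\Big((\re z-x-d)^2-(\im z)^2+\frac{d^2}{64}\Big)
\]
is non-negative on its horizontal sides and at least $1$ on its vertical sides. Hence
\[
\log S(x+d)\le\frac{3L}8+L\,H_1(x+d)=\frac{3L}8+\frac L{16}<\frac L2 ,
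\]
which is \eqref{halve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slit}]
Assume that $\Theta=2\pi$ and $\barF\in\Oset$. We find $\varepsilon>0$ such that no point $\kappa-x_0$ with $-\varepsilon<x_0<0$ is tame.

\medskip\noindent
$\bullet$ \emph{Step 1: there is $\varepsilon\in(0,r)$ such that}
\begin{equation}\label{subexp}
S_k(-\varepsilon)\le e^{o(t_k)}.
\end{equation}
Fix $r_1\in(0,r)$. By \eqref{hsmall}, there is $c_0>0$ such that $|h_k|\le e^{-c_0t_k}$ on the arc $|z|=r_1$, $|\arg z|\le5\pi/6$, for large $k$. Let $0<\ell<r_1/2$ and $\gamma=3/5$. On the compact set $\ell/2\le|z|\le r_1$, $|\arg z|\le5\pi/6$, we have $|h_k|\le1$ for large $k$. The harmonic function
\[
H(z)=r_1^{-\gamma}\Big(|z|^\gamma-\Big(\frac{\ell^2}{4|z|}\Big)^{\gamma}\Big)\cos(\gamma\arg z)
\]
is at most $1$ on the outer arc of this set and vanishes on the rest of its boundary. So $\log|h_k|\le-c_0t_kH$ on the set.

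On the segment $\{x+i\ell:|x|\le\ell\}$ we have $H\ge(\ell/r_1)^\gamma(1-4^{-\gamma})\cos(9\pi/20)$ and $|R_k|\le e^{\ell t_k}|h_k|$. Since $\gamma<1$, we can fix $\ell$ so small that, on this segment and for large $k$,
\[
|R_k|\le e^{-\tau_k},\qquad\tau_k=4\cdot10^5\,\ell\,t_k .
\]

We apply Lemma~\ref{lem:half} with $x_0=0$ and $S=S_k$. Define $n_k$ by $2\ell t_k\le2^{n_k}<4\ell t_k$. Then $2^{n_k}\le10^{-5}\tau_k$, and \eqref{triv} gives $S_k(-\ell)\le\exp(2^{n_k})$ for large $k$. Since $f$ is bounded on compact subsets of $Q$, $Y(L)\to0$ as $L\to\infty$. Fix an integer $p\ge1$ and take $m=n_k-p$. The sum in the lemma has $p$ terms and tends to $0$ as $k\to\infty$. Hence
\[
\log S_k(-\ell/2)\le2^{n_k-p}\le2^{2-p}\ell\,t_k
\]
for large $k$. As $p$ is arbitrary, \eqref{subexp} holds with $\varepsilon=\ell/2$.

Let $D=\Sigma(2\pi,\varepsilon)$. By \eqref{subexp}, $(R_k)$ has rate $\le0$ on compact subsets of $D$. Also $|R_k|\le|h_k|$ where $\re z>0$. So \eqref{right} and (P) give:
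\begin{equation}\label{Rsmall}
(R_k)\text{ has negative rate on every compact subset of }D.
\end{equation}
From now on, $x_0\in(-\varepsilon,0)$ is fixed.

\medskip\noindent
$\bullet$ \emph{Step 2: (T2) fails at $\kappa-x_0$.}

Suppose that it holds, and let $\ell$ now denote the number in (T2). Decreasing $\ell$, we may assume that the closure of the rectangle $Q$ of Lemma~\ref{lem:half} lies in $|z|<\varepsilon$. On $Q$ we have $|f(z)|\le M(\im z)+1\le M(\im z)^2$. Thus $y<Y(2^j)$ implies $2^j<2\log M(y)$, and
\[
\sum_{j\ge1}Y(2^j)=\int_0^\ell\#\{j\ge1:Y(2^j)>y\}\,dy\le\int_0^\ell\big(1+\log_2\log M(y)\big)dy<\infty .
\]
Fix $m\ge2$ with $\sum_{j\ge m-1}Y(2^j)\le\ell/48$. By \eqref{Rsmall}, $|R_k|\le e^{-ct_k}$ on the upper side of $Q$ for large $k$. Let $n_k$ be the largest integer with $2^{n_k}\le10^{-5}ct_k$. By \eqref{subexp}, $S_k(x_0-\ell)\le\exp(2^{n_k})$ for large $k$. The lemma gives $S_k(x_0-\ell/2)\le\exp(2^m)$ for all large $k$, which contradicts \eqref{div}.

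\medskip\noindent
$\bullet$ \emph{Step 3: (T1) fails at $\kappa-x_0$.}

Suppose that $|f|\le B$, with $B\ge1$, on
\[
\Gamma=\{x_0+\rho e^{i\vartheta}:\ 0<\rho\le d_0,\ |\vartheta-\pi/2|\le\theta/2\},
\]
where $\pi/2<\theta<\pi$ and $|x_0|+d_0<\varepsilon$. Fix $\theta'\in(\pi/2,\theta)$ and define $\Gamma'\subset\Gamma$ in the same way with $\theta'$. Put $q=\pi/\theta$ and $p=\pi/(\pi-\theta')$, so that $q<2<p$.

We need two estimates of harmonic measure, whose constants depend only on $\theta$ and $\theta'$. Let $0<d\le d_0$ and $0<\lambda<1/4$.
\begin{itemize}
\item[(H1)] In the interior of $\Gamma\cap\{|z-x_0|<d\}$, the arc $A_d=\Gamma'\cap\{|z-x_0|=d\}$ has harmonic measure at least $c_1(\rho/d)^q$ at the points of $\Gamma'$ with $|z-x_0|=\rho\le d/2$.
\item[(H2)] In the region $\lambda^2d<|z-x_0|<d/2$, $|\arg(x_0-z)|<(\pi-\theta')/2$, the two circular arcs have total harmonic measure at most $c_2\lambda^p$ at $x_0-\lambda d$.
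\end{itemize}
For (H1), map onto the right half of the unit disc by $\zeta=((z-x_0)/(id))^q$. By reflection and Hopf's lemma, the harmonic measure is at least $c\re\zeta$ for $|\zeta|\le2^{-q}$. For (H2), map onto a half-annulus by $(x_0-z)^p$. Comparison with a half-disc, after an inversion for the inner arc, gives the bound $\frac4\pi((2\lambda)^p+\lambda^p)$.

Fix $\lambda\in(0,1/4)$ with $c_1\lambda^q\ge2\lambda^2$ and $c_2\lambda^p\le\lambda^2/2$. Put $\sigma=\frac12\min(\lambda^2,c_1\lambda^{2q})$ and $K=\log(1+B)$. For a given $k$, call a pair $(d,\tau)$ \emph{good} if
\[
|R_k|\le e^{-\tau}\text{ on }A_d\qquad\text{and}\qquad S_k(x_0-d)\le e^{\sigma\tau}.
\]
We claim that if $(d,\tau)$ is good and $\lambda^2\sigma\tau\ge2K$, then $(\lambda d,\lambda^2\tau)$ is good.

Indeed, $|R_k|\le B+e^{\sigma\tau}\le e^{2\sigma\tau}$ on $\Gamma\cap\{|z-x_0|\le d\}$. By (H1),
\[
\log|R_k|\le2\sigma\tau-c_1(\rho/d)^q\tau\qquad\text{on }A_\rho,\quad\rho\le d/2 .
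\]
For $\rho=\lambda d$ the right side is at most $-\lambda^2\tau$, which is the first requirement. For $\lambda^2d\le\rho\le d/2$ it is at most $0$. So $|S_k|\le1+B$ on the upper straight side of the region in (H2), which lies in $\Gamma'$, and by symmetry on the lower one. On the whole region, $|S_k|\le e^{\sigma\tau}$. Hence
\[
\log S_k(x_0-\lambda d)\le K+c_2\lambda^p\sigma\tau\le\lambda^2\sigma\tau ,
\]
and the claim is proved.

By \eqref{subexp} and \eqref{Rsmall}, there is $c>0$ such that $(d_0,ct_k)$ is good for all large $k$. Iterating the claim, we reach a good pair with $\lambda^2\sigma\tau<2K$. Thus $S_k(x_0)\le\exp(2K/\lambda^2)$ for all large $k$, which contradicts \eqref{div}.
\end{proof}

\subsection{Proof of the characterization of majorants}

\begin{proof}[Proof of Theorem~\ref{th:lev}]
By Theorem~\ref{th:slit}, (ii) implies (i). We assume that (ii) fails and construct the announced rv.

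\medskip\noindent
$\bullet$ \emph{A weight.} We use a variant of the Legendre transform argument in \cite[Ch.~VII]{Ko}. Set $\omega(v)=0$ for $0\le v<1$ and, for $v\ge1$,
\[
y(v)=\sup\{y\in(0,1]:\ \log M(y)\ge vy\},\qquad\omega(v)=v\,y(v).
\]
If $y\ge y(v)$, then $\omega(v)\le vy$. If $y<y(v)$, the monotonicity of $M$ gives $\omega(v)\le\log M(y)$. Thus
\begin{equation}\label{leg}
\omega(v)-vy\le\log M(\min(y,1))\qquad(v\ge0,\ y>0).
\end{equation}
By Fubini's theorem,
\begin{equation}\label{divint}
\int_1^\infty\frac{\omega(v)}{v^2}\,dv=\int_1^\infty y(v)\frac{dv}v=\int_0^1\log\frac{\log M(y)}{y}\,dy=\infty .
\end{equation}

\noindent
$\bullet$ \emph{A factor that creates one gap.} Given $a_k\ge1$, \eqref{divint} allows us to choose $b_k>a_k$ with $\frac2\pi\int_{a_k}^{b_k}\omega(v)v^{-2}dv=k^2$. Let $t_k\ge2b_k$ be an integer multiple of $4$. For $\re w>0$, put
\[
O_k(w)=\frac2\pi\int_{a_k}^{b_k}\frac{w\,\omega(v)}{v^2+w^2}\,dv,\qquad
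g_k(w)=e^{O_k(w)}\Big(\frac{t_k-w}{t_k+w}\Big)^{k^2t_k/2}.
\]
The function $\re O_k$ is the Poisson integral of $\omega(|v|)1_{[a_k,b_k]}(|v|)$. So $g_k$ is bounded and holomorphic in the half-plane, and its boundary values satisfy
\begin{equation}\label{bdry}
\log|g_k(iv)|=\omega(|v|)\,1_{[a_k,b_k]}(|v|)\qquad\text{for almost every }v .
\end{equation}
The exponent $k^2t_k/2$ is even, so for $t>0$ we have $g_k(t)\ge0$ and
\[
\log g_k(t)=O_k(t)-k^2t_k\artanh\min(t/t_k,\,t_k/t),\qquad 0\le O_k(t)\le k^2\min(t,\,b_k^2/t).
\]
Since $\artanh u\ge u$, it follows that $g_k\le1$ on $(0,\infty)$, that $g_k(t)\to1$ as $t\to\infty$, and that
\begin{equation}\label{deep}
\log g_k(t)\le-k^2(t_k^2-b_k^2)/t\le-3kt_k/4\qquad(t_k\le t\le kt_k).
\end{equation}
Near $0$ the linear terms cancel. We have $0\le k^2t-O_k(t)\le k^2t^3/a_k^2$, and $\artanh u-u\le u^3$ for $0\le u\le1/2$. Hence
\begin{equation}\label{cancel}
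\log g_k(t)\ge-2k^2t^3/a_k^2\qquad(0<t\le a_k).
\end{equation}

\noindent
$\bullet$ \emph{The distribution.} We choose the parameters inductively, with $r_0=b_0=1$. First take $r_k\ge r_{k-1}+1$ such that $g_1\cdots g_{k-1}\ge1/2$ on $[r_k-1,r_k]$. Then use \eqref{cancel} to take $a_k>b_{k-1}$ so large that $g_k\ge\exp(-2^{-k})$ on $(0,r_k]$. On $(0,\infty)$, the products $G_n=g_1\cdots g_n$ decrease to a function $G$ with $0\le G\le1$, and $G\ge1/(2e)$ on every interval $[r_k-1,r_k]$.

Let $\log X$ have density $\frac13e^{-\kappa t}G(t)(1+t)^{-2}$ on $(0,\infty)$, with the remaining mass at $0$. The bounds on $G$ show that the moment index is $\kappa$. By \eqref{deep},
\[
\barF(e^{t_k})\le e^{-3kt_k/4}+e^{-\kappa kt_k},
\]
so $\mu(\barF)=-\infty$.

\medskip\noindent
$\bullet$ \emph{The continuation.} For $\re z>0$, let $f_n(z)=\int_0^\infty G_n(t)(1+t)^{-2}e^{-zt}dt$, so that $|f_n|\le1$ there. For $z$ in the open first quadrant, rotate the ray of integration to the negative imaginary axis. This is justified by Fatou's theorem and dominated convergence, since $G_n$ is bounded in the half-plane. We get
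\[
f_n(z)=-i\int_0^\infty\frac{G_n(-iv)}{(1-iv)^2}\,e^{izv}\,dv .
\]
This formula continues $f_n$ to $\im z>0$, and symmetry continues it to $\im z<0$. The intervals $[a_k,b_k]$ are disjoint, so \eqref{bdry} and \eqref{leg} give
\[
|f_n(z)|\le\frac\pi2\,M\big(\min(|\im z|,1)\big)\qquad(\im z\ne0).
\]
The $f_n$ converge for $\re z>0$. By Vitali's theorem, they converge on $\Cset\setminus(-\infty,0]$ to a holomorphic function $f_\infty$ with the same bound. Finally $\varphi(s)=P(X=1)+\frac13f_\infty(\kappa-s)$, and $1+\frac\pi6M\le M$ because $M\ge e$.
\end{proof}

\section{Proofs for Section 2}

\begin{proof}[Proof of Theorem~\ref{th:sector}, (i)]
Write $\Theta=\pi(1+\beta)$ with $0<\beta\le1$. Assuming $\barF\in\Oset$, we prove that $a(1+\beta)\le b(1-\beta)$. This is the inequality $\Theta(a+b)\le2\pi b$.

We use Appendix~\ref{app:prelim} with $\Lambda(dt)$ replaced by $t^j\Lambda(dt)$, and we keep the same notation. The abscissa of convergence is still $0$, and the bound $\Lambda((t_k,(1+\delta)t_k])\le e^{-\delta t_k}$ holds for large $k$ with a smaller $\delta$. So \eqref{div}--\eqref{hsmall} remain valid. The new $f$ is, up to sign, the $j$th derivative of the old one, so it has polynomial growth in smaller sectors by Cauchy's estimates. Since $\Phi_j(x)=f(1/x)+O(1)$ and both functions are bounded away from $0$, the function $x\mapsto f(1/x)$ has orders $a$ and $b$.

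Fix $0<\beta_0<\beta_1<\beta_2<\beta$ and $0<r_1<\min(r,1)$. For $i=1,2$, let
\[
\Sigma_i=\{0<|z|\le r_1,\ |\arg z|\le\pi(1+\beta_i)/2\}.
\]
Choose an integer $N\ge1$ with $|f(z)|\le C|z|^{-N}$ on $\Sigma_2$. Below, $k$ is large.

\medskip\noindent
$\bullet$ \emph{The mass beyond $t_k$.} By \eqref{hk} with $u=1/t_k$, we have $|z^Nh_k(z)|\le Ct_k^N$ on $\Sigma_2$. By \eqref{hsmall}, $|z^Nh_k(z)|\le e^{-ct_k}$ on the arc of $\Sigma_2$. Let $\gamma=1/(1+\beta_2)$. The function $\re\,(z/r_1)^\gamma$ vanishes on the straight sides of $\Sigma_2$ and is at most $1$ on the arc. So
\[
|z^Nh_k(z)|\le Ct_k^N\exp\{-ct_k\re\,(z/r_1)^\gamma\}\qquad(z\in\Sigma_2).
\]
On $\Sigma_1$ we have $\re z^\gamma\ge c|z|^\gamma$. Also $|R_k(z)|\le e^{t_k|z|}|h_k(z)|$ and $\gamma<1$. Hence there is $r_2\in(0,r_1]$, independent of $k$, such that
\[
|R_k(z)|\le C(t_k/|z|)^N\exp(-ct_k|z|^\gamma)\qquad(z\in\Sigma_1,\ |z|\le r_2).
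\]
Put $x_k=t_k^{1+\beta_1}$. As $t_kx_k^{-\gamma}$ is a positive power of $t_k$, we obtain
\begin{equation}\label{Rone}
|R_k(z)|\le1\qquad(z\in\Sigma_1,\ 1/x_k\le|z|\le r_2).
\end{equation}
In particular,
\begin{equation}\label{upper}
f(1/x_k)\le1+\Lambda([0,t_k]).
\end{equation}

\noindent
$\bullet$ \emph{The mass before $t_k$.} Consider the complementary sector
\[
\Delta=\{|z|\le r_2,\ |\arg(-z)|\le\pi(1-\beta_1)/2\}.
\]
On its straight sides, $|S_k|\le Ct_k^{2N}$. This follows from \eqref{Rone} when $|z|\ge1/x_k$, and from \eqref{triv} with $\rho=u=1/t_k$ otherwise. On its arc, \eqref{triv} gives $|S_k|\le Ct_k^Ne^{r_2t_k}$.

Let $p=1/(1-\beta_0)$. Since $\beta_0<\beta_1$, we have $\re\,(-z)^p\ge c|z|^p$ on $\Delta$. The maximum principle gives
\[
|S_k(z)|\le Ct_k^{2N}\exp\{Ct_k\re\,(-z)^p\}\qquad(z\in\Delta).
\]
Thus $S_k(-t_k^{\beta_0-1})\le Ct_k^{2N}$. With $y_k=t_k^{1-\beta_0}(\log t_k)^2$, the positivity of $\Lambda$ yields
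\[
\Lambda((y_k,t_k])\le Ct_k^{2N}e^{-(\log t_k)^2}\le1 .
\]

\noindent
$\bullet$ \emph{Comparison of the orders.} Combining the last bound with \eqref{upper}, we get
\[
f(1/x_k)\le2+\Lambda([0,y_k])\le2+e\,f(1/y_k).
\]
Take logarithms, divide by $\log t_k$ and let $k\to\infty$. This gives $a(1+\beta_1)\le b(1-\beta_0)$. Letting $\beta_0$ and $\beta_1$ increase to $\beta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sector}, (ii)]
Let $\beta=(b-a)/(b+a)\in(0,1]$. Then $\Theta=\pi(1+\beta)$ and $a=b(1-\beta)/(1+\beta)$.

\medskip\noindent
$\bullet$ \emph{The distribution.} Choose $\beta_k\uparrow\beta$ with $\beta/2<\beta_k<\beta$. For positive integers $t_k$, define
\[
g_k(w)=\left(\frac{1-(w/t_k)^{1/\beta_k}}{1+(w/t_k)^{1/\beta_k}}\right)^{2t_k},\qquad|\arg w|<\pi\beta/2 .
\]
Each $g_k$ is holomorphic and bounded, and $|g_k|\le1$ for $|\arg w|\le\pi\beta_k/2$. For $t>0$,
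\begin{equation}\label{gk}
g_k(t)=\exp\big\{-4t_k\artanh\big(\min(t/t_k,\,t_k/t)^{1/\beta_k}\big)\big\}.
\end{equation}

We choose the $t_k$ inductively, with $t_0=1$. First take $r_k\ge4t_{k-1}^2$ such that $g_1\cdots g_{k-1}\ge1/2$ on $[r_k,\infty)$. Then take $t_k$ so large that $t_k^{1-\beta_k}\ge r_k$ and $|\log g_k(w)|\le2^{-k}$ for $|w|\le r_k$. This is possible because $\beta_k<1$, so that $t_k(r_k/t_k)^{1/\beta_k}\to0$ as $t_k\to\infty$.

The product $G=\prod_kg_k$ is holomorphic in $|\arg w|<\pi\beta/2$ and bounded on each smaller sector, and $0\le G\le1$ on $(0,\infty)$. Let $J_k=(t_k^{1-\beta_k},t_k^{1+\beta_k})$, which is contained in $[r_k,r_{k+1}/4]$. By \eqref{gk}, $g_k\ge e^{-5}$ outside $J_k$. Hence $G\ge e^{-6}/2$ on $[r_k,r_{k+1}]\setminus J_k$.

Let $\log X$ have a density proportional to $e^{-\kappa t}(1+t)^{b-1}G(t)$ on $(0,\infty)$. Then $\Lambda(dt)=c(1+t)^{b-1}G(t)dt$ has infinite mass and polynomial growth, so the moment index is $\kappa$. By \eqref{gk}, $G\le e^{-ct_k}$ on $[t_k,2t_k]$. Therefore
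\[
\barF(e^{t_k})\le Ct_k^b\big(e^{-(\kappa+c)t_k}+e^{-2\kappa t_k}\big),
\]
and $\barF\in\Oset$.

\medskip\noindent
$\bullet$ \emph{The continuation.} In the integral defining $f(z)=\varphi(\kappa-z)$, the ray of integration can be rotated through any angle of modulus less than $\pi\beta/2$. This continues $f$ to $|\arg z|<\Theta/2$, with $f(z)=O(|z|^{-b-1})$ as $z\to0$ in each smaller sector. So $\varphi$ is moderately $\Theta$-continuable.

\medskip\noindent
$\bullet$ \emph{The orders.} For large $x$ we have $e^{-1}\Lambda([0,x])\le\Phi_0(x)\le Cx^b$. If $[x/2,x]$ meets no $J_k$, then $\Lambda([0,x])\ge cx^b$. This applies to $x=t_k^{1-\beta_k}$, so $\nu(\Phi_0)=b$. Any other large $x$ satisfies $t_k^{1-\beta_k}\le x\le2t_k^{1+\beta_k}$ for some $k$, and then
\[
\Lambda([0,x])\ge c\,t_k^{b(1-\beta_k)}\ge c\,x^{b(1-\beta_k)/(1+\beta_k)}\ge c\,x^a .
\]
Hence $\mu(\Phi_0)\ge a$. Since $\barF\in\Oset$, part (i) gives $\mu(\Phi_0)\le a$.
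\end{proof}

\begin{thebibliography}{99}
\bibitem{BF} \textsc{S. Benaim, P. Friz}, Smile asymptotics II: models with known moment generating functions. \emph{J. Appl. Probab.} {\bf 45} (2008) 16--32. Numbering as in arXiv:math/0608619.
\bibitem{Be} \textsc{A. Beurling}, Analytic continuation across a linear boundary. \emph{Acta Math.} {\bf 128} (1972) 153--182.
\bibitem{Bo} \textsc{G. Bourion}, L'ultraconvergence dans les s\'eries de Taylor. \emph{Hermann} (1937).
\bibitem{CK} \textsc{M. Cadena, M. Kratz}, An extension of the class of regularly varying functions. arXiv:1411.5276 (2014).
\bibitem{DG} \textsc{D. Daley, C. Goldie}, The moment index of minima (II). \emph{Statist. Probab. Lett.} {\bf 76} (2006) 831--837.
\bibitem{Do} \textsc{Y. Domar}, On the existence of a largest subharmonic minorant of a given function. \emph{Ark. Mat.} {\bf 3} (1957) 429--440.
\bibitem{FO} \textsc{P. Flajolet, A. Odlyzko}, Singularity analysis of generating functions. \emph{SIAM J. Discrete Math.} {\bf 3} (1990) 216--240.
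\bibitem{Ko} \textsc{P. Koosis}, The Logarithmic Integral I. \emph{Cambridge University Press} (1988).
\bibitem{Lee} \textsc{R. Lee}, The moment formula for implied volatility at extreme strikes. \emph{Math. Finance} {\bf 14} (2004) 469--480.
\bibitem{Le} \textsc{N. Levinson}, Gap and Density Theorems. \emph{American Mathematical Society} (1940).
\bibitem{Mi} \textsc{A. Mimica}, Exponential decay of measures and Tauberian theorems. \emph{J. Math. Anal. Appl.} {\bf 440} (2016) 266--285. arXiv:1301.2690.
\bibitem{Na} \textsc{K. Nakagawa}, Application of Tauberian theorem to the exponential decay of the tail probability of a random variable. \emph{IEEE Trans. Inform. Theory} {\bf 53} (2007) 3239--3249. arXiv:math/0602569.
\bibitem{Os} \textsc{A. Ostrowski}, On representation of analytical functions by power series. \emph{J. London Math. Soc.} {\bf 1} (1926) 251--263.
\bibitem{Po} \textsc{G. P\'olya}, Untersuchungen \"uber L\"ucken und Singularit\"aten von Potenzreihen II. \emph{Ann. of Math.} {\bf 34} (1933) 731--777.
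\bibitem{Ra} \textsc{T. Ransford}, Potential Theory in the Complex Plane. \emph{Cambridge University Press} (1995).
\end{thebibliography}

\end{document}
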